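\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Qall}{\mathsf{Q}_{\mathrm{all}}}
\newcommand{\Qconv}{\mathsf{Q}_{\mathrm{conv}}}
\newcommand{\Qaff}{\mathsf{Q}_{\mathrm{aff}}}
\newcommand{\Qpt}{\mathsf{Q}_{\mathrm{pt}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spine}{spine}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remarks}

\title{Lower Bounds for Non-Convex Optimization with Non-Unique Minimizers through Hidden Solution Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

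\begin{document}
\maketitle

\begin{abstract}
The Restricted Secant Inequality (RSI) and Quasar-Convexity (QC) require the negative gradient to point towards a minimizer. Some authors fix this minimizer, others take the nearest one, and gradient descent behaves in the same way in both cases. We show that the two problems are exponentially far apart in oracle complexity. For a smooth RSI function on $\R^d$ with condition number $\kappa$ and a unique minimizer, cutting planes reduce the distance to the solution by a constant factor in $O(d\log\kappa)$ queries. If the solution set is only assumed convex, every randomized algorithm needs $\kappa^{\Omega(1)}$ queries already in dimension $O(\log^2\kappa)$, even with exact values and gradients. For arbitrary solution sets, the problem is at least as hard as finding a stationary point of a general bounded smooth function, and its complexity is $\kappa^{1-\Theta(1/d)}$. Gradient descent is therefore optimal for this task exactly when $d=\Omega(\log\kappa)$. We complement these bounds with an algorithm using $O(d^2\log\kappa)$ queries when the solution set is an unknown affine subspace.
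\end{abstract}

\section{Overview and Main Contributions}\label{sec:intro}

Much of the theory of non-convex optimization rests on conditions that keep a single inequality from convexity, the one comparing a point with a minimizer. Consider minimizing an $L$-smooth function $f:\R^d\to\R$ with minimum $f^*$ and non-empty set of minimizers $\sX^*$. Write $x_p$ for a point of $\sX^*$ nearest to $x$. For $\mu>0$ and $\tau\in(0,1]$, the conditions are that, for all $x$,
\begin{align*}
(\mu\text{-RSI})&:\quad \ip{\nabla f(x)}{x-x_p}\ge\mu\norm{x-x_p}^2,\\
(\tau\text{-QC})&:\quad \ip{\nabla f(x)}{x-x_p}\ge\tau\,(f(x)-f^*),\\
(\mu\text{-QG})&:\quad f(x)-f^*\ge\tfrac{\mu}{2}\norm{x-x_p}^2 ,
\end{align*}
where QG stands for Quadratic Growth. For RSI we set $\kappa=L/\mu$.

Saad, Lee and Orabona~\cite{saad} studied these classes for convex $\sX^*$. They showed that, with noisy gradients, RSI costs a factor of about $\kappa$ more than strong convexity once $d\gtrsim\log\kappa$, and they argued that such dimension thresholds are intrinsic. Their lower bounds vanish with the noise, and there seems to be a good reason for this. If the minimizer is unique, each exact gradient excludes a half-space. Cutting-plane methods then need only $O(d\log\kappa)$ queries, as for convex functions, against $O(\kappa)$ for gradient descent.

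This suggests that, without noise, these classes share the tractability of convex optimization: a number of queries polynomial in the dimension and in the logarithms of the other parameters. We prove that this is false as soon as the minimizers may form a convex set. Each gradient still gives a half-space that contains a minimizer, but different half-spaces contain different minimizers, and no algorithm can combine them efficiently.

\paragraph{Hidden Solution Sets.}
We start from an idea of~\cite{saad}: in logarithmic dimension there is room to hide a deep well that queries almost never hit. We split the variables as $(x,y)$ and place the whole solution set in such a well, around a random unit vector $\omega$ of the $y$-space. We then give the solution set a shape. It is the graph of a function $h(x)$, drawn in the direction $\omega$. From a point outside the well, the step to the nearest minimizer has an $x$-component close to a positive multiple of $-\nabla h(x)$.

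Thus the part $F(x)$ of the objective that the algorithm sees only has to decrease along $-\nabla h$, for a function $h$ that the algorithm does not see. Taking $h$ proportional to $F$ embeds an arbitrary landscape. A convex solution set requires a convex $h$. For that case we build a recursive system of locks that takes exponentially many queries to open and yet decreases along the gradient flow of a convex function.

\paragraph{Main Results.}
All lower bounds hold for randomized algorithms that receive exact values and gradients. Unless stated otherwise, the task is to reduce the distance to $\sX^*$ by a factor of $8$.

\begin{theorem}[Informal]
For smooth RSI functions with a convex solution set, $\kappa^{\Omega(1)}$ queries are necessary in dimension $O(\log^2\kappa)$. In particular, no algorithm uses $\mathrm{poly}(d,\log\kappa)$ queries.
\end{theorem}

\begin{theorem}[Informal]
Finding an $\eta$-stationary point of a bounded smooth function on $\R^n$ reduces to minimizing an RSI function with $\kappa=O(\eta^{-2})$ in dimension $n+O(\log(1/\eta))$.
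\end{theorem}

\begin{theorem}[Informal]
For arbitrary solution sets and $d\ge9$, the complexity lies between $\kappa^{1-10/(d+2)}$ and $\kappa^{1-1/(d+1)}$, up to universal constants. Reducing the distance by a factor $1/\epsilon$ takes $\Theta(\kappa\log(1/\epsilon))$ queries once $d\gtrsim\log\kappa\,\log(1/\epsilon)$.
\end{theorem}

So the threshold $d\approx\log\kappa$ appears without any noise, and in this setting it is both necessary and sufficient. Non-uniqueness alone does not cause the difficulty.

\begin{theorem}[Informal]
If $\sX^*$ is an unknown affine subspace, then $O(d^2\log(\kappa/\epsilon))$ queries reduce the distance by a factor $1/\epsilon$.
\end{theorem}

\paragraph{Paper outline.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:lb} states the lower bounds and sketches the construction for convex solution sets. Section~\ref{sec:ub} states the upper bounds. The appendices contain complete proofs.

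\section{Related Work and Classes Comparisons}\label{sec:related}

Quasar-convexity was introduced relative to a fixed minimizer~\cite{hardt,hinder}. With a fixed target, cutting-plane methods are known to succeed even for discontinuous star-convex functions~\cite{lee} and for variational inequalities under the Minty condition~\cite{minty}.

The version with the nearest minimizer is the usual one for RSI~\cite{zhang,karimi,guille}, and it is used for QC in~\cite{saad}. Liu et al.~\cite{liu} call the latter the aiming condition and verify it locally for wide neural networks, whose solution sets are curved. Recent work carries guarantees over from the first version to the second. For instance, discrete-time acceleration has been extended to affine solution sets~\cite{gupta} and to convex ones with smooth boundary~\cite{hermant}. Our results identify a guarantee that cannot be carried over.

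The noiseless lower bounds of~\cite{hinder,guille} use a dimension at least as large as the number of queries, so they do not exclude $\mathrm{poly}(d,\log\kappa)$ algorithms. The bounds of~\cite{saad} use logarithmic dimension but are proportional to the noise variance. We know of no earlier noiseless lower bound for RSI or QC that is superpolynomial in $d$ and $\log\kappa$.

The complexity of finding stationary points was settled in high dimension in~\cite{carmon} and studied in low dimension in~\cite{vavasis,bubeck,hz}. Zhou, Liu and Suzuki~\cite{zls} recently proved that gradient descent is optimal for that problem in dimension seven. We use their hard family as the input of our reduction in Theorem~\ref{thm:all}. No other result here depends on it.

Several tools are borrowed. The hidden well and its profile are adapted from~\cite{saad}. Resetting inner problems whenever an outer variable moves follows the pattern of Klee--Minty cubes and their randomized versions~\cite{klee,matousek}. Hiding random directions from adaptive queries is standard~\cite{carmon}.

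\paragraph{Classes Comparison.}
Let $D(x)=\dist(x,\sX^*)$. An $L$-smooth $\mu$-RSI function satisfies
\begin{equation}\label{eq:basic}
\mu D\le\norm{\nabla f}\le LD,\qquad \tfrac{\mu}{2}D^2\le f-f^*\le\tfrac L2D^2 .
\end{equation}
The lower bound on $f-f^*$ follows by integrating RSI along $[x_p,x]$. Such a function is therefore $\min\{1,2/\kappa\}$-QC. Conversely, $\tau$-QC and $\mu$-QG together imply $(\tau\mu/2)$-RSI. Table~\ref{tab} summarizes the picture for RSI.

\begin{table}[h]
\centering
\caption{Queries needed to reduce the distance to $\sX^*$ by a factor of $8$, for large $\kappa$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Solution set & Complexity & Source\\
\midrule
One point & $O(d\log\kappa)$ & center of gravity method\\
Affine & $O(d^2\log\kappa)$ & Theorem~\ref{thm:aff}\\
Convex & at least $2^{\Omega(\min\{\sqrt d,\,\log\kappa\})}$ & Theorem~\ref{thm:conv}\\
Arbitrary, $d\ge9$ & $\kappa^{1-\Theta(1/d)}$ & Theorems~\ref{thm:all} and~\ref{thm:ub}\\
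\bottomrule
\end{tabular}
\end{table}

\section{Lower Bounds}\label{sec:lb}

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. A query at $x$ returns $(f(x),\nabla f(x))$. Each query, and the output, may depend on all earlier answers and on internal randomness. If $x$ has several nearest minimizers, we require RSI for all of them.

\begin{definition}
Let $\Qall(d,\kappa,\epsilon)$ be the least $Q$ for which some algorithm with $Q$ queries has the following guarantee. For every $L$-smooth $(L/\kappa)$-RSI function on $\R^d$ with $D(0)\le R$, its output $\hat x$ satisfies $D(\hat x)\le\epsilon R$ with probability at least $3/4$. Define $\Qconv$, $\Qaff$ and $\Qpt$ in the same way for functions whose solution set is convex, affine, or a single point.
\end{definition}

The algorithm knows $L$, $\kappa$ and $R$. By scaling, these quantities do not depend on $L$ or $R$. They are non-decreasing in $\kappa$. They are also non-decreasing in $d$, as one sees by adding $\frac L2\norm{\cdot}^2$ in the extra coordinates.

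\begin{theorem}\label{thm:conv}
For all $d\ge C$ and $\kappa\ge C$,
\[
\Qconv(d,\kappa,1/8)\ \ge\ 2^{\,c\min\{\sqrt d,\ \log\kappa\}} .
\]
\end{theorem}

For a closed convex set $K\subseteq\R^n$ containing $0$, let $N_K(x)$ be its normal cone at $x$. Let $\sH(K)$ be the class of $1$-smooth functions $H:\R^n\to[0,1]$ such that $\ip{\nabla H(x)}{\xi}\ge0$ for all $x\in K$ and $\xi\in N_K(x)$. In particular, $\sH(\R^n)$ consists of all $1$-smooth functions with values in $[0,1]$.

\begin{theorem}\label{thm:red}
Let $\eta\in(0,1]$, $r\in(0,1/4]$, $m\ge2$ and $\kappa\ge Cr^{-10}\eta^{-2}$. Suppose that $Q:=\Qall(n+m,\kappa,1/8)$ is at most $(2r)^{1-m}/4$. Then there is an algorithm with $2Q$ queries that, for every $H\in\sH(K)$, finds $x\in K$ with $\norm{\nabla H(x)}\le\eta$ with probability at least $1/2$.
\end{theorem}

Gradient descent gives $Q=O(\kappa)$. So for $r=1/4$ and $\kappa=\Theta(\eta^{-2})$, the hypothesis on $Q$ holds automatically with $m=O(\log(2/\eta))$.

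\begin{theorem}\label{thm:all}
\emph{(i)} For all $d\ge9$ and $\kappa\ge1$, we have $\Qall(d,\kappa,1/8)\ge c\,\kappa^{1-10/(d+2)}$.

\emph{(ii)} For $\kappa\ge C$, $\epsilon\le1/8$ and $d\ge C\log\kappa\,\log(1/\epsilon)$, we have $\Qall(d,\kappa,\epsilon)\ge c\,\kappa\log(1/\epsilon)$.
\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
\item The solution sets in Theorem~\ref{thm:all}(i) are regular. They are graphs of $C^{1,1}$ maps over a compact convex subset of $\R^7$.
\item The instances of Theorem~\ref{thm:conv}, and those of Theorem~\ref{thm:all}(i) for $d\ge\log\kappa$, are $(cL)$-QG by Lemma~\ref{lem:embed}. So these bounds also apply to the task of reaching $f-f^*\le cLR^2$. They hold as well, with $1/\tau$ in place of $\kappa$, for $\tau$-QC and $\mu$-QG functions with $L/\mu\le C$.
\end{itemize}
\end{remark}

\paragraph{Proof Sketch of Theorem~\ref{thm:conv}.}
Appendix~\ref{sec:embed} reduces the theorem to building a function $F$ and a convex function $h$ with two properties. Their gradients must be positively correlated, and the region where $\nabla h$ is small must be hard to find by querying $F$.

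\textbf{Functions Construction.} The variable consists of blocks $u_1,\dots,u_k$. Block $i$ has a target position that depends on block $i-1$, and lock $i$ is open when $u_i$ is near its target. The function $F$ shows the direction to the target of block $i$ only when locks $i+1,\dots,k$ are open. Even then, this direction is visible only near a designated reading point, or in a random cone that the algorithm is unlikely to hit.

The function $h$ is a weighted sum of the squared distances to the targets. The weights decrease geometrically in $i$, which makes $h$ convex although the targets are non-linear. The blocks are also rescaled, so that blocks of larger index move much faster under $-\nabla h$. As a result, this flow never closes a lock, and $F$ decreases along it.

\textbf{Counting Queries.} To open lock $i$, an algorithm must place $u_i$ at the reading point and open locks $i+1,\dots,k$ there. It then learns the target and moves $u_i$ to it. This move replaces those locks by independent ones, which have to be opened again. The work doubles at each level, while $\kappa=2^{O(k)}$ and $d=O(k^2)$. Appendix~\ref{sec:conv} gives the complete proof.

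\section{Upper Bounds}\label{sec:ub}

The first theorem shows that Theorem~\ref{thm:all}(ii) is tight, and that a loss of order $1/d$ in the exponent of Theorem~\ref{thm:all}(i) is unavoidable.

\begin{theorem}\label{thm:ub}
For all $d\ge1$, $\kappa\ge1$ and $\epsilon\le1/2$,
\[
\Qall(d,\kappa,\epsilon)\le C\kappa\log(1/\epsilon)
\qquad\text{and}\qquad
\Qall(d,\kappa,1/8)\le C\kappa^{1-1/(d+1)} .
\]
\end{theorem}

The first bound is that of gradient descent. For the second, a grid search finds a point of small value. From such a point, momentum reduces the distance faster than gradient descent does. We use random momentum coefficients, in the manner of~\cite{even,wang}. Together with Theorem~\ref{thm:all}(i), the theorem shows that, as $\kappa\to\infty$, we have $\Qall(d,\kappa,1/8)=\Theta(\kappa)$ if and only if $d=\Omega(\log\kappa)$.

\begin{theorem}\label{thm:aff}
For all $d\ge1$, $\kappa\ge1$ and $\epsilon\le1/2$,
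\[
\Qpt(d,\kappa,\epsilon)\le Cd\log(\kappa/\epsilon)
\qquad\text{and}\qquad
\Qaff(d,\kappa,\epsilon)\le Cd^2\log(\kappa/\epsilon).
\]
\end{theorem}

The first bound is the classical center of gravity argument. For the second, we apply that argument to the unknown quadratic function $D^2$ and query an approximate minimizer of the current guess. This is close in spirit to learning a linear map and playing its fixed point, as in~\cite{gordon}. Both theorems are proved in Appendix~\ref{sec:proofub}.

\section{Conclusion}

With exact gradients in low dimension, the geometry of the solution set decides whether RSI and QC functions are as tractable as convex ones. They are for affine solution sets, and they are not for convex ones. For arbitrary solution sets, gradient descent cannot be improved from dimension $\log\kappa$ on.

Three questions remain open. We have not determined the exponent of $\kappa$ for convex solution sets, nor whether their complexity is polylogarithmic in $\kappa$ for fixed $d$. The constant in the exponent $1-\Theta(1/d)$ is unknown. Finally, our QC instances have small $\tau$, so an algorithm with $\mathrm{poly}(d,1/\tau,\log(1/\epsilon))$ queries is not excluded.

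\appendix

\section{Hiding the Solution Set}\label{sec:embed}

\paragraph{Additional Notation.}
Fix a non-increasing $C^\infty$ function $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. We write $B_n(x,r)$ for a closed Euclidean ball. We use that a non-negative $1$-smooth function $G$ satisfies $\norm{\nabla G}^2\le2G$, so that $\sqrt G$ is $2^{-1/2}$-Lipschitz.

\begin{definition}
Let $K\ni0$ be closed and convex in $\R^n$, and let $\theta,\gamma\in(0,1]$. A triple $(F,\chi,h)$ of $1$-smooth functions $\R^n\to[0,1]$ is \emph{$(\theta,\gamma)$-admissible} if the following hold for all $x\in K$:
\begin{itemize}
\item[(A1)] $\ip{\nabla h(x)}{\xi}\ge0$ for all $\xi\in N_K(x)$;
\item[(A2)] for all $s\in[0,1]$, the function $F_s=F-s\chi$ satisfies
\[
\norm{\nabla F_s(x)}\le\norm{\nabla h(x)},\qquad \ip{\nabla F_s(x)}{\nabla h(x)}\ge\theta\norm{\nabla h(x)}^2;
\]
\item[(A3)] $\norm{\nabla h(x)}^2+\chi(x)\ge\gamma$.
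\end{itemize}
\end{definition}

\subsection{Functions Construction}

Fix an admissible triple, a radius $r\in(0,1/4]$, an integer $m\ge2$ and a unit vector $\omega\in\R^m$. Set
\[
a=\frac{r^2\theta}{100},\qquad b=\frac{r^4\theta^2}{5000},\qquad t(x)=1-a+a\,h(x)\in[1-a,1].
\]
Let $S\subset\R^n\times\R^m$ be one of the two sets
\[
\{(x,t(x)\omega):x\in K\}\qquad\text{or}\qquad\{(x,t'\omega):x\in K,\ t(x)\le t'\le1\}.
\]
We use the second only when $h$ is convex on $K$, in which case it is convex. Both sets lie in $W=K\times B_m(0,1)$. For $p=(x,y)$, let $D=\dist(p,S)$ and $E=\dist(p,W)$. Then
\begin{equation}\label{eq:DE}
E\le D\le E+2 .
\end{equation}
Let $\Gamma(s)$ equal $s^2$ on $[0,\frac12]$, $\frac12-(1-s)^2$ on $[\frac12,1]$, and $\frac12$ on $[1,\infty)$. Let $\zeta(s)=1/(1+e^{-s})$. Define
\begin{equation}\label{eq:f}
f_\omega=r^2\,\Gamma(D/r)\,P+E^2,\qquad P(x,y)=1+b\big(F(x)-\zeta(\ip y\omega)\chi(x)\big).
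\end{equation}
The term with $\chi$ supplies a slope towards $\omega$ in the region where $\nabla h$ is small.

\begin{lemma}\label{lem:embed}
The function $f_\omega$ has minimum $0$ and solution set $S$, and $D(0)\le1$. It is $C$-smooth, $(cr^2)$-QG and $(c\,r^{10}\theta^4\gamma)$-RSI.
\end{lemma}

\begin{proof}
We have $\frac12\le P\le\frac32$ and $\norm{\nabla P}\le4b$, and $P$ is $C$-smooth. The function $f_\omega$ vanishes on $S$, and $(0,t(0)\omega)\in S$. It is at least $D^2/2$ if $D\le r/2$, at least $r^2/8$ if $D\ge r/2$, and at least $D^2/4$ if $D\ge4$. This proves the first sentence and QG.

\smallskip\noindent\textbf{Verifying smoothness.}
We claim that on $\{D\le1\}$ the projection $\pi$ onto $S$ is single-valued and $C$-Lipschitz. This is standard when $S$ is convex. For the graph, the $x$-component of $\pi(x,y)$ minimizes
\begin{equation}\label{eq:prox}
x'\mapsto\tfrac12\norm{x-x'}^2+\tfrac12\big(t(x')-\ip y\omega\big)^2
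\end{equation}
over $K$. If $D\le1$, then $|t(x')-\ip y\omega|\le2$ for every $x'$. The gradient of the second term is therefore Lipschitz with constant $2a+2a^2\le\frac12$. So \eqref{eq:prox} is $\frac12$-strongly convex. Its gradient is $C$-Lipschitz in $(x,y)$, and the claim follows.

On $\{D<1\}$, the gradient of $r^2\Gamma(D/r)$ is thus $\varrho(D/r)(p-\pi(p))$, where $\varrho(s)=\Gamma'(s)/s$. The function $\varrho$ is bounded, Lipschitz, and zero for $s\ge1$. Hence this gradient is locally $C$-Lipschitz on $\{D<2r\}$, and it vanishes on $\{D\ge r\}$. So $r^2\Gamma(D/r)$ is $C$-smooth, with bounded values and gradient. The same holds for $P$, and $E^2$ is $2$-smooth.

\smallskip\noindent\textbf{Verifying RSI.}
Let $p'=(x',t'\omega)$ be any point of $S$ nearest to $p$, and put $v=p-p'$. Since $W$ is convex and contains $p'$, we have $\ip{\nabla E^2}{v}\ge2E^2$. Therefore
\begin{equation}\label{eq:three}
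\ip{\nabla f_\omega}{v}\ \ge\ r\,\Gamma'(D/r)\,D\,P+r^2\,\Gamma(D/r)\ip{\nabla P}{v}+2E^2,
\end{equation}
where the first term is non-negative. We distinguish three cases.

\emph{Case 1: $D\le r/2$.} The right side of \eqref{eq:three} is at least $D^2-4bD^3\ge D^2/2$.

\emph{Case 2: $D>r/2$ and $E\ge r^2/100$.} By \eqref{eq:DE}, $D\le201E/r^2$. The right side is at least
\[
2E^2-2r^2bD\ \ge\ 2E^2-402\,bE\ \ge\ E^2\ \ge\ cr^4D^2 .
\]

\emph{Case 3: $D>r/2$ and $E<r^2/100$.} From $D\le E+\norm{y-\omega}+a$ we get $\norm{y-\omega}\ge r/3$. Also $\norm y\le1+r^2/100$. Hence
\[
\ip y\omega=\tfrac12\big(\norm y^2+1-\norm{y-\omega}^2\big)\le1-r^2/30<1-a .
\]
For both choices of $S$, it follows that $t'=t(x')$ and that $x'$ minimizes \eqref{eq:prox} over $K$. Put $\lambda=t'-\ip y\omega\in[r^2/50,\,3]$. The optimality condition reads
\[
x-x'=\lambda a\nabla h(x')+\xi,\qquad \xi\in N_K(x').
\]
Let $\bar x$ be the projection of $x$ onto $K$. By (A1), $\norm\xi^2\le\ip\xi{x-x'}\le\ip\xi{x-\bar x}$, so $\norm\xi\le E$.

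Let $G=\norm{\nabla h(x')}$ and $s=\zeta(\ip y\omega)$. The function $F_s$ is $2$-smooth, $\zeta'\ge1/10$ on $[-2,2]$, and $\chi(x')\le2\chi(x)+\norm{x-x'}^2$. Using (A2) at $x'$,
\begin{align*}
b^{-1}\ip{\nabla P}{v}&=\ip{\nabla F_s(x)}{x-x'}+\lambda\,\zeta'(\ip y\omega)\,\chi(x)\\
&\ge\lambda a\theta G^2-GE+\tfrac{\lambda}{20}\chi(x')-3\norm{x-x'}^2\\
&\ge\lambda a\theta G^2-GE+\tfrac{\lambda}{20}\chi(x')-6\lambda^2a^2G^2-6E^2 .
\end{align*}
We have $6\lambda a\le\theta/4$ and $\lambda a\theta\ge b$, so $GE\le\lambda a\theta G^2/4+E^2/b$. By (A3), the last line is at least $b\gamma/2-7E^2/b$. Since $\frac14\le\Gamma(D/r)\le\frac12$, inequality \eqref{eq:three} gives $\ip{\nabla f_\omega}{v}\ge r^2b^2\gamma/8$. As $D\le3$, this is at least $c\,r^{10}\theta^4\gamma D^2$.
\end{proof}

\subsection{What the Oracle Reveals}

Define the reference function
\[
f^\circ(x,y)=\tfrac{r^2}{2}\big(1+bF(x)\big)+E^2 .
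\]
It does not depend on $\omega$, and one query to $F$ answers one query to $f^\circ$.

\begin{lemma}\label{lem:hide}
Consider an algorithm with $Q$ queries. Let $p_0$ be the probability that, when run on $f^\circ$, it queries a point $(x,y)$ with $\chi(x)>0$. Let $\omega$ be uniform on the sphere, and run the algorithm on $f_\omega$. Put $p_1=p_0+\frac12Q(2r)^{m-1}$. Then some query has $D\le r$ with probability at most $p_1$, and the output has $D\le1/8$ with probability at most $p_1+1/8$.
\end{lemma}

\begin{proof}
Call a query \emph{informative} if $\chi(x)>0$ or $\norm{y-\omega}<2r$. At any other query we have $D\ge2r-a>r$ and $\nabla\chi(x)=0$, so $f_\omega$ and $f^\circ$ return the same answer. With the same internal randomness, the two runs therefore make the same queries up to and including the first informative one. If there is none, they also have the same output.

The run on $f^\circ$ is independent of $\omega$. For fixed $y$ and $s\le1/2$, the set of $\omega$ with $\norm{y-\omega}<s$ lies in a cap of angular radius $\arcsin s$. Such a cap has measure at most $s^{m-1}/2$. Hence an informative query occurs with probability at most $p_1$. Finally, $D\le1/8$ implies $\norm{y-\omega}<1/4$. For the output of the run on $f^\circ$, this has probability at most $1/8$.
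\end{proof}

\section{Complete Proof of Theorem~\ref{thm:conv}}\label{sec:conv}

\subsection{Functions Construction}

Let $k\ge4$, $n_0=10^5k$ and $\delta=1/2000$. The variable is $u=(u_1,\dots,u_k)$ with $u_i\in\R^{n_0}$. A \emph{node} is a binary string $\nu$ of length at most $k-1$, and its \emph{level} is its length plus one.

Choose fixed \emph{reading points} $s_\nu\in B_{n_0}(0,8)$ at mutual distance at least $4$. A volume comparison shows that there is room for $2^{n_0}$ such points. Each node also has a unit vector $w_\nu$, its \emph{key}. Each node other than the root has a \emph{center}, defined by
\[
c_{\nu0}=s_\nu,\qquad c_{\nu1}=s_\nu+w_\nu .
\]
Distinct centers are at distance at least $1$. For a node $\nu$ of level $i\ge2$, put
\[
\alpha_\nu=\psi(5\norm{u_{i-1}-c_\nu}),\qquad\beta_\nu=\psi(10\norm{u_{i-1}-c_\nu}).
\]
For the root, put $\alpha_\nu=\beta_\nu=1$. Within a level, the functions $\alpha_\nu$ have disjoint supports, and $\alpha_\nu=1$ wherever $\beta_\nu>0$.

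Let $M(t)=\int_0^t(1-\psi(s/\delta))\,ds$. It vanishes for $t\le\delta$, has slope $1$ for $t\ge2\delta$, and satisfies $0\le M'\le1$. With sums running over the nodes of level $i$, define
\begin{align*}
a_i(u_{i-1})&=\sum_\nu(\alpha_\nu s_\nu+\beta_\nu w_\nu),& e_i&=u_i-a_i,\qquad \rho_i=\norm{e_i},\\
\ell_\nu&=\tfrac14\norm{u_i-s_\nu}^2-\ip{u_i-s_\nu}{w_\nu},& V_i&=\tfrac12\rho_i^2-\sum_\nu\beta_\nu M(\ell_\nu),\\
g_i&=\psi(4\rho_i/\delta),&\Lambda_i&=g_{i+1}\cdots g_k .
\end{align*}
Here $a_i$ is the target of block $i$, and $g_i$ indicates whether lock $i$ is open. For a large universal constant $B$, set
\[
\bar F=\sum_{i=1}^k\Lambda_i\,(V_i-200),\qquad\bar\chi=g_1\cdots g_k,\qquad\bar h=\frac12\sum_{i=1}^kB^{-i}\rho_i^2 .
\]
We view these as functions of the rescaled variable $x$, where $x_i=B^{-i}u_i$. Let $K$ be the set where $\norm{u_i}\le10$ for all $i$. On $K$ we have $\rho_i\le19$ and $V_i\le200$.

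Suppose that $\beta_\nu>0$ for a node $\nu$ of level $i$. Write $p=u_i-s_\nu$, $\beta=\beta_\nu$ and $w=w_\nu$, so that $e_i=p-\beta w$. Then
\[
\ell_\nu=\tfrac14\rho_i^2+(\tfrac\beta2-1)\ip{e_i}{w}+\tfrac{\beta^2}{4}-\beta\ \le\ \tfrac14\rho_i^2+\rho_i .
\]
This gives the first of the two facts below. The second follows by expanding $\rho_i^2$.
\begin{align}
\rho_i\le\delta/2\ &\Longrightarrow\ \ell_\nu\le\delta,\label{eq:near}\\
\ell_\nu>2\delta\ &\Longrightarrow\ g_i=0\ \text{ and }\ V_i=(\tfrac12-\tfrac\beta4)\norm p^2+\tfrac12\beta^2+\beta\,(2\delta-M(2\delta)).\label{eq:far}
\end{align}
The key $w$ does not appear in the last expression.

\begin{lemma}\label{lem:adm}
There is a $(\theta,\gamma)$-admissible triple $(F,\chi,h)$ on $K$ with $\theta,\gamma\ge2^{-Ck}$ and with $h$ convex on $K$. Moreover, $\chi>0$ implies $\bar\chi>0$, and one query to $\bar F$ answers one query to $F$.
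\end{lemma}

\begin{proof}
Until $B$ is fixed, the constants $C$ do not depend on it. The Jacobian $J_i$ of $a_i$ and the second derivative of $a_i$ have norm at most $C$. Terms with index $0$ or $k+1$ are zero.

\smallskip\noindent\textbf{Verifying convexity.}
On $K$, the second derivative of $\bar h$ in a direction $\xi$ of the $u$-space is
\[
\sum_iB^{-i}\Big(\norm{\xi_i-J_i\xi_{i-1}}^2-\ip{e_i}{\nabla^2a_i[\xi_{i-1},\xi_{i-1}]}\Big)\ \ge\ \sum_iB^{-i}\Big(\tfrac12\norm{\xi_i}^2-C\norm{\xi_{i-1}}^2\Big).
\]
This is non-negative for $B\ge2C$.

\smallskip\noindent\textbf{The gradient of $\bar h$.}
We have
\[
z_i:=\nabla_{x_i}\bar h=e_i-B^{-1}J_{i+1}^\top e_{i+1}.
\]
For large $B$, this gives $\frac12\norm e\le\norm{\nabla_x\bar h}\le2\norm e$, where $e=(e_1,\dots,e_k)$. At a point of $K$ with $\norm{u_i}=10$, we get $\ip{z_i}{u_i}/10\ge10-9-C/B\ge0$. This is (A1).

\smallskip\noindent\textbf{One level.}
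We claim that on $K$, each of the two functions $G=V_i$ and $G=\rho_i^2/2$ satisfies
\begin{equation}\label{eq:level}
\norm{\nabla_uG}\le C\rho_i,\qquad\ip{\nabla_{u_i}G}{e_i}\ge\tfrac\delta4\rho_i^2 .
\end{equation}
This is clear for $\rho_i^2/2$. It also holds for $V_i$ at points where all $\beta_\nu$ of level $i$ vanish, since their gradients vanish there too.

Suppose now that $\beta_\nu>0$. The gradient of $\beta_\nu M(\ell_\nu)$ is bounded on $K$, and by \eqref{eq:near} it is zero when $\rho_i\le\delta/2$. This gives the first inequality. For the second, write $M'=M'(\ell_\nu)$ and compute
\[
\nabla_{u_i}V_i=(1-M')\,e_i+M'\,(1-\beta/2)\,p .
\]
If $M'>0$, then $\ip pw<\norm p^2/4-\delta$. Hence
\[
\ip p{e_i}\ \ge\ \tfrac34\norm p^2+\beta\delta\ \ge\ \delta(\norm p^2+\beta^2)\ \ge\ \delta\rho_i^2/2 .
\]
This proves \eqref{eq:level}.

\smallskip\noindent\textbf{Verifying the correlation.}
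Define the derivative along $\nabla_x\bar h$ by
\[
\sD G=\ip{\nabla_xG}{\nabla_x\bar h}=\sum_jB^j\ip{\nabla_{u_j}G}{z_j}.
\]
The two functions in \eqref{eq:level} depend only on $u_{i-1}$ and $u_i$. So on $K$ they satisfy
\begin{equation}\label{eq:DG}
\sD G\ \ge\ \tfrac\delta4B^i\rho_i^2-CB^{i-1}\rho_i(\rho_{i-1}+\rho_i+\rho_{i+1}).
\end{equation}
For large $B$, the right side is positive whenever $\rho_i\ge\delta/4$. Taking $G=\rho_i^2/2$, we conclude that $\sD g_i\le0$ on $K$. Hence $\sD\Lambda_i\le0$ and $\sD\bar\chi\le0$.

Let $Y=\sum_iB^i\rho_i^2$ and $s\in[0,1]$. Using $V_i\le200$, then \eqref{eq:DG} and the Cauchy--Schwarz inequality,
\[
\sD(\bar F-s\bar\chi)\ \ge\ \sum_i\Lambda_i\,\sD V_i\ \ge\ \frac\delta4\sum_i\Lambda_iB^i\rho_i^2-3CB^{-1/2}\,Y .
\]
We claim that the last sum is at least $Y/2$. If all $\rho_i\le\delta/4$, then all $\Lambda_i=1$. Otherwise, let $j$ be the largest index with $\rho_j>\delta/4$. Then $\Lambda_i=1$ for $i\ge j$, and $\sum_{i<j}B^i\rho_i^2\le CB^{j-1}\le B^j\rho_j^2$ for large $B$. This proves the claim. We now fix $B$ large enough for all of the above and for
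\[
\sD(\bar F-s\bar\chi)\ \ge\ \delta Y/16\ \ge\ \delta\norm e^2/16\qquad\text{on }K.
\]

\smallskip\noindent\textbf{Normalization.}
From \eqref{eq:level} and $\norm{\nabla_ug_i}\le C\rho_i$, we get $\norm{\nabla_x(\bar F-s\bar\chi)}\le2^{Ck}\norm e$ on $K$. At each point of $K$, either $\bar\chi=1$ or $\norm e>\delta/4$.

Let $\Theta=\prod_i\psi(\norm{u_i}/11)$, which equals $1$ near $K$. The functions $\Theta\bar F$, $\Theta\bar\chi$ and $\Theta\bar h$ have values and $x$-Hessians bounded by $2^{Ck}$ on the whole space. Take $Z=2^{C'k}$ with $C'$ large, and put
\[
F=\tfrac12+\Theta\bar F/Z^2,\qquad\chi=\Theta\bar\chi/Z^2,\qquad h=\Theta\bar h/Z .
\]
This triple is admissible with $\theta=\delta/(64Z)$ and $\gamma=\delta^2/(64Z^2)$.
\end{proof}

\subsection{Counting Queries}

For a node $\nu$, let $\spine(\nu)$ be the set of nodes $\nu,\nu1,\nu11,\dots$. For a string of length $k$, the spine is empty. Let $A$ be a set of nodes, thought of as those whose keys are known, and let $u$ be a query. Below, $i$ is the level of $\nu$.
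\begin{itemize}
\item The query \emph{reads} $\nu$ if $\norm{u_i-s_\nu}\le1/10$ and $\spine(\nu0)\subseteq A$. Let $A^+$ be $A$ together with the nodes read. At most one node per level is read.
\item The query is \emph{blind} for a family of keys $w$ if $\ip{u_i-s_\nu}{w_\nu}\le\norm{u_i-s_\nu}/100$ for all $\nu\notin A$.
\end{itemize}
A blind query satisfies
\begin{equation}\label{eq:blind}
\norm{u_i-s_\nu-w_\nu}<2/5\ \Longrightarrow\ \nu\in A .
\end{equation}

\begin{lemma}\label{lem:local}
Let $u$ be blind for $w$.
\begin{itemize}
\item[(a)] If $\bar\chi(u)>0$, then $A$ contains the spine of the root.
\item[(b)] If $u$ is also blind for $w'$, and $w=w'$ on $A^+$, then $\bar F(u)$ and $\nabla\bar F(u)$ are the same for $w$ and $w'$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that, for a node $\nu$ of level $i$,
\begin{equation}\label{eq:spine}
\beta_\nu(u)=1\ \text{ and }\ g_i(u),\dots,g_k(u)>0\quad\Longrightarrow\quad\spine(\nu)\subseteq A .
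\end{equation}
Under these hypotheses, $\norm{u_i-s_\nu-w_\nu}=\rho_i<\delta/2$. So $\nu\in A$ by \eqref{eq:blind}. If $i<k$, the same bound gives $\beta_{\nu1}(u)=1$, and we repeat the argument with $\nu1$. This proves \eqref{eq:spine}. Applying it to the root gives (a).

For (b), say that a smooth function \emph{agrees} if its value and gradient at $u$ are the same for $w$ and $w'$. This property is preserved by sums, products and smooth compositions. Note that a non-negative smooth function has zero gradient wherever it vanishes.

All $\alpha_\nu$ and $\beta_\nu$ agree. Indeed, a center can differ between $w$ and $w'$ only if it is $c_{\nu'1}$ with $\nu'\notin A$. In that case \eqref{eq:blind} shows that both cutoffs vanish at $u$, for both families.

Suppose that $g_{i+1},\dots,g_k$ are positive at $u$ for both families. We show that $V_i$ and $g_i$ agree. This is immediate unless $\beta_\nu(u)>0$ for a node $\nu\notin A^+$ of level $i$. In that case $p=u_i-s_\nu$ has norm greater than $1/10$. Otherwise $\nu$ would be read: either $i=k$, or $\beta_{\nu0}(u)=1$ and \eqref{eq:spine} applies to $\nu0$. Blindness now gives
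\[
\ell_\nu\ \ge\ \norm p\big(\norm p/4-1/100\big)\ >\ 2\delta
\]
for both families. So \eqref{eq:far} holds near $u$, and $V_i$ and $g_i$ agree.

Apply this for $i=k,k-1,\dots$, stopping if some $g_i(u)$ is zero. The terms of $\bar F$ treated so far agree. Each remaining term contains the factor $g_i$, so it has zero value and gradient at $u$.
\end{proof}

\begin{lemma}\label{lem:count}
Let the keys be independent and uniform on the sphere. An algorithm making $Q\le2^k/k$ queries to $\bar F$ queries a point with $\bar\chi>0$ with probability at most $1/8$.
\end{lemma}

\begin{proof}
Fix the internal randomness, and consider the following simulated run. Start with $A_0=\emptyset$. At query $t$, let $A_t=A_{t-1}^+$ and look at the keys in $A_t$. Answer using these keys, with every other key replaced by a unit vector whose inner product with $u_i-s_\nu$ is non-positive, chosen by a fixed rule.

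Given the past, the keys outside $A_{t-1}$ are independent and uniform. A uniform unit vector has inner product above $1/100$ with a given unit vector with probability at most $e^{-n_0/20000}=e^{-5k}$. So, except with probability $Q\,2^ke^{-5k}\le1/8$, every query $t$ is blind for the true keys, relative to $A_{t-1}$. On this event, Lemma~\ref{lem:local}(b) shows by induction that the simulated run is the true run.

Suppose that, on this event, query $t$ has $\bar\chi>0$. By Lemma~\ref{lem:local}(a), $A_{t-1}$ contains the spine of the root. Whenever $\spine(\nu)\subseteq A_{t-1}$, we have $\spine(\nu1)\subseteq A_{t-1}$. We also have $\spine(\nu0)\subseteq A_{t-1}$, because $\nu$ was read. Hence $A_{t-1}$ contains all $2^k-1$ nodes. This contradicts $|A_{t-1}|\le k(t-1)\le2^k-k$.
\end{proof}

\paragraph{Conclusion.}
Apply \eqref{eq:f} to the triple of Lemma~\ref{lem:adm}, with the convex choice of $S$, $r=1/4$ and $m=k+3$. By Lemma~\ref{lem:embed}, we obtain RSI functions with convex solution sets and condition number at most $2^{Ck}$, in dimension $kn_0+m\le Ck^2$.

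Draw the keys and $\omega$ at random. By Lemmas~\ref{lem:hide} and~\ref{lem:count}, an algorithm with at most $2^k/k$ queries succeeds with probability at most $3/8$. Taking $k=\lfloor c\min\{\sqrt d,\log\kappa\}\rfloor$ and using $2^k/k\ge2^{k/2}$ proves the theorem.\qed

\section{Complete Proof of Theorem~\ref{thm:red}}\label{sec:red}

We use the regularization of Lasry and Lions~\cite{lasry} in the following form. If $U$ is bounded and $1$-Lipschitz on $\R^n$ and $t>0$, there is a $1$-Lipschitz, $(C/t)$-smooth function $\tilde U$ with $|\tilde U-U|\le t$. The constant $C$ does not depend on $n$.

Given $H\in\sH(K)$, let $Z=\{x\in K:\norm{\nabla H(x)}\le\eta/2\}$. Take $U=\min\{\dist(\cdot,Z),\eta\}$ and $t=\eta/6$, and define
\[
F=H/2,\qquad\chi=c_0\eta^2\,\psi(\tilde U/t),\qquad h=H .
\]
For a small universal $c_0$, the function $\chi$ is $1$-smooth and $\norm{\nabla\chi}\le\eta/8$. On $Z$ it takes its maximal value $c_0\eta^2$, so $\nabla\chi=0$ there. Hence $\norm{\nabla\chi}\le\norm{\nabla H}/4$ on all of $K$, and the triple is $(1/4,\,c_0\eta^2)$-admissible.

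If $\chi(x)>0$, then $\dist(x,Z)<\eta/2$. The projection $\bar x$ of $x$ onto $K$ satisfies the same bound, so $\norm{\nabla H(\bar x)}\le\eta$.

Let $f_\omega$ be given by \eqref{eq:f}, with $S$ the graph. By Lemma~\ref{lem:embed}, its condition number is at most $Cr^{-10}\eta^{-2}$. So there is an algorithm with $Q$ queries that succeeds on every $f_\omega$ with probability at least $3/4$. Lemma~\ref{lem:hide} gives $3/4\le p_0+1/8+1/8$, that is, $p_0\ge1/2$.

Run this algorithm on $f^\circ$, which takes $Q$ queries to $H$. Then query $H$ at the $Q$ projections $\bar x$ of the queried points, and return the one with the smallest gradient. The procedure never evaluates $\chi$.\qed

\section{Complete Proof of Theorem~\ref{thm:all}}\label{sec:all}

\subsection{The Input Family}

We use the hard family of Zhou, Liu and Suzuki with their parameters $d=7$ and $\beta=1$. We write $N$ for their $S$.

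\begin{theorem}[\cite{zls}, Sections 4 and 5]\label{thm:zls}
For every $N\ge N_0$, where $N_0$ is universal, there is a family of functions $g(t,z)$ on $\R\times\R^6$ with the following properties.
\begin{itemize}
\item[(a)] Each $g$ is $C$-smooth, and $g(0)-\inf g\le3N$.
\item[(b)] A randomized algorithm that, for every $g$ in the family, returns a point with $\norm{\nabla g}\le2^{-12}$ with probability at least $1/2$ makes at least $cN$ queries.
\item[(c)] We have $g(0)\ge-4N$ and $g(t,z)\le|t|+\sqrt{N+\norm z^2}/512$. Moreover, $\partial_tg=\operatorname{sign}t$ for $|t|\ge2N$, and $\nabla_zg$ is a positive multiple of $z$ for $\norm z\ge50N$.
\end{itemize}
\end{theorem}

Item (a) is their Lemma~5, and (b) is the statement established in the proof of their Theorem~7. Item (c) is read from their defining formulas (3), (4), (9) and (11), as follows. The function $g$ is a background minus two non-negative terms, called platforms and well. The background is $\sqrt{N+\norm z^2}/512$ plus a smoothing of $|t|$ from below. The platforms vanish for $t\notin(0,N)$. The well has depth at most $4N$ and does not depend on $t$ on either half-line $|t|\ge2N$. Both terms vanish unless $z$ is within $40N$ of a curve that starts at $0$ and has length at most $7N$.

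By (a) and (c), $g+7N\ge0$ everywhere, and $g+7N\le10N$ on $K_0=[-2N,2N]\times B_6(0,50N)$. Let $\Psi(s)=\int_0^s\psi$, which is bounded on $[0,\infty)$ and is the identity on $[0,1]$. Put
\[
H(x)=c\,\Psi\Big(\frac{g(\sqrt N\,x)+7N}{20N}\Big),\qquad K=K_0/\sqrt N .
\]
The argument of $\Psi$ is non-negative and $C$-smooth, so its gradient is bounded wherever its value is at most $2$. Hence, for small $c$, the function $H$ is $1$-smooth with values in $[0,1]$. On $K$ we have $\nabla H=c\nabla g/(20\sqrt N)$, so (c) gives $H\in\sH(K)$. By (b), there is $\eta=c/\sqrt N$ with the following property.
\begin{quote}
$(\ast)$ Finding $x\in K$ with $\norm{\nabla H(x)}\le\eta$, with probability at least $1/2$ for every $H\in\sH(K)$, takes at least $cN$ queries.
\end{quote}

\subsection{Proof of (i)}

Let $m=d-7$ and $r=\frac14N^{-1/(d-8)}$. Then $(2r)^{1-m}/4\ge N/2$. The condition on $\kappa$ in Theorem~\ref{thm:red} becomes $\kappa\ge C_1N^{(d+2)/(d-8)}$ for a universal $C_1\ge1$. Choose $N$ so that equality holds. Then $N\ge\kappa^{1-10/(d+2)}/C_1$.

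If $N\ge N_0$, Theorem~\ref{thm:red} and $(\ast)$ give $\Qall\ge cN$. If $N<N_0$, the same bound holds because at least one query is needed.\qed

\subsection{Proof of (ii)}

Let $r=1/4$, $N=c\kappa$ with $c$ small, and $m=\lceil\log_2N\rceil+3$. Write $f_{H,\omega}$ for the function built in Appendix~\ref{sec:red}. It is $C$-smooth and $\mu_0$-RSI with $\mu_0=c/N$. By $(\ast)$, the last step of Appendix~\ref{sec:red}, and Lemma~\ref{lem:hide}, there is an integer $Q\in[cN,N]$ with the following property.
\begin{quote}
$(\ast\ast)$ For every algorithm with $Q$ queries, there is $H\in\sH(K)$ such that, for uniform $\omega$, the algorithm queries $f_{H,\omega}$ at a point with $D<1/4$ with probability at most $5/8$.
\end{quote}
Let $J=\lfloor\log_2(1/\epsilon)\rfloor-4$. If $J<1$, the claim follows from (i), so assume $J\ge1$.

\paragraph{Functions Construction.}
Take $J$ such functions, indexed by $j=0,\dots,J-1$, on separate blocks $p_j\in\R^{7+m}$. Write the $j$-th function, evaluated at $2^jp_j$, as $U_j+E_j^2$ according to \eqref{eq:f}, so that $0\le U_j\le1$. Let $D_j$ be the corresponding distance to its solution set. Define
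\[
f=\sum_{j}4^{-j}\Big(E_j^2+1-\Lambda_j(1-U_j)\Big),\qquad\Lambda_j=\prod_{i<j}\psi(8D_i).
\]
The minimum is $0$, and it is attained exactly where all $D_j$ vanish. So $D^2=\sum_j4^{-j}D_j^2$, and we may take $R=2$.

The function $f$ is $C^{1,1}$. Almost everywhere, block $(i,i')$ of its Hessian has norm at most
\[
C\sum_{j\ge\max\{i,i'\}}4^{-j}2^{i+i'}\le C\,2^{-|i-i'|}.
\]
Hence $f$ is $C$-smooth.

Let $v$ be $p$ minus a nearest minimizer. Then $\ip{\nabla\Lambda_j}{v}\le0$, so
\[
\ip{\nabla f}{v}\ \ge\ \sum_j4^{-j}\big(\Lambda_j\,\mu_0D_j^2+(1-\Lambda_j)\,2E_j^2\big).
\]
If all $D_j\le1/8$, this equals $\mu_0D^2$. Otherwise, let $i$ be the first index with $D_i>1/8$. For $j\le i$ the bracket equals $\mu_0D_j^2$, and for $j>i$ it is at least $\mu_0E_j^2$. By \eqref{eq:DE}, $D_j^2\le2E_j^2+8$. Moreover, $\sum_{j>i}8\cdot4^{-j}\le192\cdot4^{-i}D_i^2$. Thus $f$ is $(c\mu_0)$-RSI. By the choice of $N$, its condition number is at most $\kappa$.

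\paragraph{Counting Queries.}
Consider an algorithm with at most $JQ/10$ queries, and treat its output as one more query. Let $T_j$ be the first time at which a query has $D_i<1/4$ for all $i\le j$. Put $T_{-1}=1$. Answers before time $T_j$ do not depend on $H_i$ or $\omega_i$ for $i>j$.

Let the $\omega_j$ be independent and uniform, and choose $H_0,H_1,\dots$ in order. Once $H_0,\dots,H_{j-1}$ are fixed, the $Q$ queries starting at time $T_{j-1}$ define a randomized algorithm for block $j$. This algorithm simulates the earlier blocks itself and treats $\Lambda_{j+1}$ as zero, which is correct before time $T_j$. By $(\ast\ast)$, we can choose $H_j$ so that
\[
\mathbb P\big(T_j<\infty\ \text{ and }\ T_j-T_{j-1}<Q\big)\le5/8 .
\]
Later choices do not affect this probability.

A successful output has $D\le2\epsilon\le2^{-J-3}$, so all $T_j$ are finite. The increments $T_j-T_{j-1}$ then sum to at most $JQ/10$, so at least $9J/10$ of them are less than $Q$. Hence the success probability is at most $\frac{10}{9}\cdot\frac58<\frac34$. The dimension used is $J(7+m)\le C\log\kappa\,\log(1/\epsilon)$.\qed

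\section{Proofs of Theorems~\ref{thm:ub} and~\ref{thm:aff}}\label{sec:proofub}

We normalize $L=R=1$ and $f^*=0$, so that $\mu=1/\kappa$.

\subsection{Proof of Theorem~\ref{thm:ub}}

\paragraph{Gradient descent.}
Let $g=\nabla f(x)$ and $x^+=x-g$. Then
\[
\tfrac12D(x^+)^2\le\tfrac12\norm{x^+-x_p}^2\le\big(\tfrac12-\mu\big)D(x)^2+\tfrac12\norm g^2,
\qquad f(x^+)\le f(x)-\tfrac12\norm g^2 .
\]
The potential $\frac12D^2+f$ is at most $D^2$ by \eqref{eq:basic}. So it contracts by a factor $1-\mu$ at each step, which gives the first bound.

\paragraph{Grid search and momentum.}
Let $r=3\kappa^{-1/(d+1)}$. If $r>1/2$, the second bound follows from the first. Otherwise, query an $r$-net of $B_d(0,1)$ with at most $(3/r)^d$ points, and let $x_0$ be the point of least value. Then $f(x_0)\le r^2/2$ and $D(x_0)\le2$.

Let $\lambda=1/r$ and $z_0=x_0$. Draw independent $\theta_t$ with density $\lambda(1-s)^{\lambda-1}$ on $[0,1]$, and iterate
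\[
y_t=x_t+\theta_t(z_t-x_t),\qquad x_{t+1}=y_t-\nabla f(y_t),\qquad z_{t+1}=z_t-\lambda\nabla f(y_t).
\]
Integrating by parts along the segment, and writing $\E_t$ for the expectation over $\theta_t$,
\begin{equation}\label{eq:ibp}
\E_t\ip{\nabla f(y_t)}{z_t-y_t}=\lambda\big(\E_tf(y_t)-f(x_t)\big).
\end{equation}

The function $\varphi(x)=\frac12D(x)^2-\frac12\norm x^2$ is a minimum of affine functions. It is therefore concave, with supergradient $-x_p$ at $x$. Define
\[
\Phi(x,z)=\tfrac12\norm z^2+\lambda\varphi(x)-(\lambda-1)\,\varphi\Big(\frac{\lambda x-z}{\lambda-1}\Big).
\]
We have $\Phi(z,z)=\frac12D(z)^2$. For the concave function $j(s)=\varphi(z+s(x-z))$,
\[
\Phi(z+s(x-z),z)=\tfrac12\norm z^2+\lambda j(s)-(\lambda-1)\,j\Big(\frac{\lambda s}{\lambda-1}\Big).
\]
This is non-decreasing in $s\ge0$, because $j'$ is non-increasing. Hence $\Phi\ge0$ and $\Phi(y_t,z_t)\le\Phi(x_t,z_t)$.

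The gradient step does not change $\lambda y_t-z_t$. So, with $g=\nabla f(y_t)$,
\[
\Phi(x_{t+1},z_{t+1})\le\Phi(y_t,z_t)-\lambda\ip{g}{z_t-(y_t)_p}+\tfrac{\lambda^2}{2}\norm g^2 .
\]
Let $V_t=\lambda^2f(x_t)+\Phi(x_t,z_t)$. Combining the last bound with $f(x_{t+1})\le f(y_t)-\frac12\norm g^2$, identity \eqref{eq:ibp} and RSI gives
\[
\E_tV_{t+1}\le V_t-\lambda\mu\,\E_tD(y_t)^2 .
\]
Since $V_0\le5/2$, a uniformly chosen point $\hat x$ among $y_0,\dots,y_{T-1}$ satisfies $\E D(\hat x)^2\le5\kappa r/(2T)$. By Markov's inequality, $T=\lceil640\,\kappa r\rceil$ suffices. The total number of queries is at most $(3/r)^d+T\le C\kappa^{d/(d+1)}$.\qed

\subsection{Proof of Theorem~\ref{thm:aff}}

We use Gr\"unbaum's theorem~\cite{grunbaum}: a half-space bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

Both algorithms stop at a query with $\norm{\nabla f(x)}\le\epsilon/\kappa$, which implies $D(x)\le\epsilon$. Put $\eta=\epsilon/(4\kappa^2)$. At any other query, RSI and \eqref{eq:basic} show that the normalized gradient $\hat g$ satisfies
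\begin{equation}\label{eq:margin}
\ip{\hat g}{x-x_p}\ge D(x)/\kappa\ge4\eta .
\end{equation}

\paragraph{One point.}
Start from $B_d(0,2)$. Query the centroid $x$ of the current body, and keep the points $z$ with $\ip{\hat g}{x-z}\ge0$. By \eqref{eq:margin}, the ball of radius $4\eta$ around the minimizer is never cut. So the method stops within $Cd\log(1/\eta)$ queries.

\paragraph{An affine subspace.}
Here $x-x_p=\Pi x-q$ for an orthogonal projection $\Pi$ and a vector $q$ with $\norm q\le1$. Let $\sC$ be the convex body of symmetric $(d+1)\times(d+1)$ matrices $M$ with $0\preceq M\preceq2I$. For such a matrix, put $\phi_M(x)=\frac12(x,1)^\top M(x,1)$. Then $\frac12D^2=\phi_{M^*}$ for some $M^*\in\sC$, and $\nabla\phi_{M^*}(x)=x-x_p$.

Start from $\sC$. Given the centroid $M$ of the current body, query the minimizer $x$ of $\phi_M+\frac{\eta^2}{2}\norm\cdot^2$. Since $\phi_M\ge0$ and $\phi_M(0)\le1$, we have $\norm x\le\sqrt2/\eta$. Hence $\norm{\nabla\phi_M(x)}=\eta^2\norm x\le2\eta$.

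If the method does not stop, consider the linear functional $l(M')=\ip{\hat g}{\nabla\phi_{M'}(x)}$, and keep the matrices with $l(M')\ge l(M)$. We have $l(M)\le2\eta$ and $|l|\le4/\eta$ on $\sC$, while $l(M^*)\ge4\eta$ by \eqref{eq:margin}. For $s=\eta^2/4$, it follows that $l\ge2\eta$ on $(1-s)M^*+s\,\sC$.

This copy of $\sC$ is therefore never cut, and its relative volume is $s^{(d+1)(d+2)/2}$. So the method stops within $Cd^2\log(1/\eta)$ queries.\qed

\end{document}
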